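\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter

\title{Affine Maximizers and the Limits of Deterministic Incentive Design for Ridesharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limits of Deterministic Incentive Design for Ridesharing}
\institute{}
\maketitle

\begin{abstract}
We study deterministic ridesharing mechanisms when each commuter values only her own ride, values may have any sign and size, and valuations are linear in the commuters' private probabilities of undertaking their trips. Welfare can be maximized ex-post truthfully here, but this takes a subsidy and the solution of an NP-hard problem. We ask what else is possible.

We prove that every ex-post truthful and individually rational mechanism whose deficit is bounded in terms of the rides' surpluses divides the commuters into pools. In each pool, up to ties, it maximizes welfare plus constants that do not depend on the pool's valuations. Consequently, if it never runs a deficit, it never schedules a ride. When all trips are certain, we show that truthfulness still forces affine maximization, provided that every commuter can obtain each of her options by some report and the market is connected through pairs with two possible rides in common. Neither result assumes non-bossiness or independence of irrelevant alternatives.

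Finally, consider $n$ cars with three occupants each, where greedy scheduling obtains a third of the optimal welfare. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic ex-post truthful polynomial-time mechanism guarantees a fraction $n^{-\varepsilon}$, for some constant $\varepsilon>0$.
\end{abstract}

\section{Introduction}
\noindent A shared ride saves fuel and road space only if its participants agree on it and then turn up. A ridesharing platform therefore needs two things from each commuter: what the possible rides are worth to her, and how likely she is to travel. Both are private, and the second affects what a ride is worth to the others in the car.

Auction-based systems elicit the values through Vickrey-Clarke-Groves (VCG) payments~\cite{KH}. To elicit the probabilities as well, Zhao, Ramchurn and Jennings~\cite{ZRJ} proposed the \emph{commit-based-pay} mechanism, which follows work on task allocation~\cite{Porter,Ramchurn} in paying a commuter according to whether she actually travels. It is efficient, and it is ex-post truthful when valuations are \emph{linear in commitment} (see also~\cite{ZRJ2,Data}). They pointed out two obstacles to its use: it may run a large deficit, and its schedules are hard to compute. In simpler markets such obstacles are overcome by leaving the VCG family, for instance through posted prices or trade reduction~\cite{HR,McAfee}. Whether ridesharing has similar remedies depends on which truthful mechanisms exist at all.

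Roberts~\cite{Roberts} answered that question for agents who may assign arbitrary values to all outcomes. With three or more outcomes in the range, every deterministic truthful mechanism is an \emph{affine maximizer}, i.e., VCG with weights and additive constants. His theorem does not apply to commuters, who are indifferent to the occupants of other cars. In domains with such indifference, one agent can change the allocation of others without changing her own. Extensions of the theorem have dealt with this by assuming independence of irrelevant alternatives~\cite{LMN} or non-bossiness~\cite{NS}, or by considering two agents~\cite{DS}. With private probabilities, Cowgill~\cite{Cowgill} has characterized the implementable threshold rules for one agent and one binary decision.

Gaps between truthful and unrestricted polynomial-time welfare approximation are known for public projects~\cite{PSS} and for combinatorial auctions~\cite{DV}, as are strong bounds for mechanisms within the VCG family~\cite{Buch,DSS}. These results use succinctly described valuations over exponentially many sets. With small cars, by contrast, a commuter can simply list her value for every ride.

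We characterize deterministic ridesharing mechanisms for any number of commuters, with no assumption on how one commuter affects the allocation of others. Throughout, valuations have no externalities and are unrestricted in sign and size. Our contributions are the following.
\begin{itemize}
\item Under uncertainty, in every market, an ex-post truthful and individually rational mechanism whose deficit is bounded in terms of the rides' surpluses is an equal-weight affine maximizer on each of its \emph{pools} (Theorem~\ref{thm_unc}). If its deficit is bounded by a constant, it never schedules a ride.
\item Without uncertainty, and with no restriction on payments, every truthful mechanism is an affine maximizer, provided that each commuter can obtain each of her options by some report and the market is connected through pairs with two possible rides in common (Theorem~\ref{thm_cert}).
\item With $n$ three-person cars, no ex-post truthful polynomial-time mechanism guarantees a fraction $n^{-\varepsilon}$ of the optimal welfare, for some $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm_hard}). Without incentives, a third is easily obtained.
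\end{itemize}

Section~\ref{sect_model} sets out the model. Section~\ref{sect_aff} gives a condition on pairs of commuters that implies affine maximization, and Sections~\ref{sect_unc} and~\ref{sect_cert} establish this condition with and without uncertainty. Section~\ref{sect_hard} proves the computational bound, and Section~\ref{sect_con} concludes.

\section{The Ridesharing Model}
\label{sect_model}
\noindent We use the model of~\cite{ZRJ} without externalities. A \textbf{market} has a finite set $N$ of commuters and a finite set $E$ of possible \textbf{rides}. A ride $e$ specifies at least two members, written $i\in e$, together with their roles and schedule. Different rides may thus have the same members. The \textbf{options} of commuter $i$ are $O_i=\{e\in E: i\in e\}\cup\{\bot\}$, where $\bot$ means travelling alone. An \textbf{allocation} $M$ is a set of rides with pairwise disjoint members, and $M_i$ is the option it gives to $i$.

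The type of $i$ is $\theta_i=(v_i,p_i)$. She commits to her trip with probability $p_i\in[0,1]$, independently of the others. Her valuation has $v_i(\bot,p)=0$. For each ride $e\ni i$, $v_i(e,p)$ is a function of $(p_j)_{j\in e}$ that is \textbf{linear in commitment}, i.e., affine in each $p_j$ separately. All such real-valued functions are allowed. At a profile $\theta$ we write $w_i(o)=v_i(o,p)$. The \textbf{surplus} of a ride $e$ is $\sum_{i\in e}w_i(e)$, and the \textbf{welfare} of an allocation is the total surplus of its rides.

A mechanism maps reported types to an allocation and to payments. The allocation is always \emph{deterministic}. The payments may depend on the reports and on who commits, and utilities are quasilinear. Let $u_i$ be the expected utility of $i$ when everybody reports truthfully. The \textbf{deficit} is the expected net payout, which equals $\sum_i u_i$ minus the welfare.

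\begin{definition}
A mechanism is \textbf{ex-post truthful} if, at every profile, no commuter can raise her expected utility by misreporting while the others report truthfully. It is \textbf{individually rational} if $u_i\ge0$ for all $i$ at every profile. It has \textbf{finite subsidy} if, for every $s$, its deficit is bounded above over the profiles at which all surpluses lie in $[-s,s]$.
\end{definition}

The bound on the deficit may grow arbitrarily fast with $s$ and may depend on the market. The commit-based-pay mechanism has all three properties, since it leaves each commuter her marginal contribution to the optimal welfare.

We also consider the \textbf{certain model}, where $p=(1,\dots,1)$ is public and a type is just a vector $w_i$. There ex-post truthfulness is ordinary dominant-strategy truthfulness. Every ex-post truthful mechanism restricts to a truthful mechanism of the certain model.

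It is convenient to describe a mechanism by the menu it offers each commuter. Fix $\theta_{-i}$, reported truthfully. Option $o$ is \textbf{open} to $i$ if some report gives it to her. Let $b_i(o)$ be the supremum, over those reports, of the payment she expects to receive under her true $p_i$. If $o$ is not open, $b_i(o)=-\infty$. Openness does not depend on $\theta_i$, and $b_i(o)$ does not depend on $v_i$. The following facts are standard.

\begin{lemma}
\label{lem_menu}
In an ex-post truthful mechanism, $u_i=\max_o\,(w_i(o)+b_i(o))$, and the option that $i$ receives attains the maximum. If $o$ is open, $b_i(o)$ is a finite, convex and continuous function of $p_i\in[0,1]$. If the mechanism is individually rational, $b_i(\bot)\ge0$.
\end{lemma}
\begin{proof}
The first sentence restates that no report beats the truth, and it implies $b_i(o)<\infty$. The expected payment for a fixed report is affine in $p_i$, and a finite supremum of affine functions on $[0,1]$ is convex and continuous. For the last claim, let $i$'s values for all rides tend to $-\infty$.
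\qed
\end{proof}

The \textbf{regret} of $i$ for an open option $h$ is what she would lose by choosing it:
\begin{equation}
\label{eq_regret}
r_i(h)=u_i-w_i(h)-b_i(h)=\max_o\big(w_i(o)-w_i(h)+b_i(o)-b_i(h)\big).
\end{equation}
If $h$ is not open, we put $r_i(h)=\infty$.

\section{Affine Maximizers}
\label{sect_aff}
\noindent In this section, fix an ex-post truthful mechanism, the probabilities $p$, a set $K$ of commuters, and the valuations outside $K$. A \emph{plan} is a tuple $M=(M_i)_{i\in K}$ of options. Given weights $\lambda_i>0$ and constants $C_M\in\mathbb{R}\cup\{-\infty\}$, not all $-\infty$, let
\begin{equation}
\label{eq_phi}
\Phi(w)=\max_M\Big(\sum_{i\in K}\lambda_i w_i(M_i)+C_M\Big).
\end{equation}
Let $\Phi_{i,o}$ be the same maximum over the plans with $M_i=o$.

\begin{definition}
The mechanism is an \textbf{affine maximizer on $K$} if there are weights and constants such that $\lambda_i r_i(o)=\Phi-\Phi_{i,o}$ for all $i\in K$, all $o\in O_i$ and all valuations of the members of $K$.
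\end{definition}

This identity gives both the usual allocation rule and the usual payments. A commuter has zero regret for the option she receives, so it is her option in some maximizer of~\eqref{eq_phi}. In particular, the mechanism selects the maximizer whenever it is unique. Every plan with $C_M>-\infty$ is the unique maximizer for some $w$, so it is part of an actual allocation. Moreover, when $\bot$ is open,
\begin{equation}
\label{eq_groves}
\lambda_i u_i=\Phi-\Phi_{i,\bot}+\lambda_i b_i(\bot).
\end{equation}
The last two terms do not depend on $v_i$, so expected payments are weighted Groves payments.

In an affine maximizer, two members of a ride have the same weighted regret for it. The next lemma shows that this agreement is also sufficient, even if it is only known along a spanning tree. The condition resembles Myerson's axiom of equal gains from a link~\cite{Myerson}. A link between affine maximizers and potential games appears in~\cite{JMM}.

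\begin{lemma}
\label{lem_glue}
Let $\lambda_i>0$ for $i\in K$, and suppose that the following hold as the valuations in $K$ vary.
\begin{enumerate}
\item For each $i\in K$, the set of options open to $i$ is constant and contains $\bot$, and the differences $b_i(o)-b_i(\bot)$ depend on these valuations only through $w$.
\item There is a tree on $K$ such that, for each edge $ij$, some ride $h$ open to both $i$ and $j$ always satisfies $\lambda_i r_i(h)=\lambda_j r_j(h)$.
\end{enumerate}
Then the mechanism is an affine maximizer on $K$ with weights $\lambda$.
\end{lemma}
\begin{proof}
Remove from $O_i$ the options that are not open; plans that use them get the constant $-\infty$. By multiplying $i$'s values and payments by $\lambda_i$, we may assume that all weights are $1$. Let $w_i$ range over all of $\mathbb{R}^{O_i}$, by declaring that regrets do not change when a constant is added to all coordinates of one commuter's vector. Put $U_i=w_i(\bot)+r_i(\bot)$. Then
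\begin{equation}
\label{eq_U}
U_i=\max_o\,(w_i(o)+\beta_{i,o}),\qquad r_i(o)=U_i-w_i(o)-\beta_{i,o},
\end{equation}
where $\beta_{i,o}=b_i(o)-b_i(\bot)$ is finite and does not depend on $w_i$.

Call a function $f$ \emph{max-linear} if $f(x\vee x')=\max\{f(x),f(x')\}$ and $f(x+t)=f(x)+t$. Here $\vee$ is the coordinatewise maximum, and $x+t$ adds $t$ to every coordinate. So $U_i$ is max-linear in $w_i$. Call a function \emph{$(i,l)$-separable} if, whenever the other vectors are fixed, it is a function of $w_i$ plus a function of $w_l$. By~\eqref{eq_U}, for any options $o$ and $o'$, $U_i-U_l$ is $(i,l)$-separable if and only if $r_i(o)-r_l(o')$ is.

\smallskip\noindent\emph{Step 1: $U_i-U_l$ is $(i,l)$-separable for all $i\ne l$.}
We use induction on the distance in the tree. For neighbours, the claim follows from condition~2. Otherwise let the path be $i,m,\dots,j,l$, possibly with $m=j$. Let $h$ and $g$ be the rides of the edges $im$ and $jl$, and put
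\[
\Delta=r_i(h)-r_l(g)=r_i(h)-r_j(g)=r_m(h)-r_l(g).
\]
By induction $\Delta$ is $(i,j)$-separable, so changing $w_j$ only adds a constant to the function $w_i\mapsto\Delta$. Given finitely many vectors $w_i$, we can take $w_j(g)$ so large that $r_j(g)=0$ at all of them. At these points $\Delta+w_i(h)=U_i-\beta_{i,h}$. Each identity defining max-linearity involves at most three points and survives the addition of a constant. Hence $\Delta+w_i(h)$ is max-linear in $w_i$, for every $w_j$. In the same way, using the pair $(m,l)$, the function $-\Delta+w_l(g)$ is max-linear in $w_l$.

Fix the other vectors and let $F(w_i,w_l)=\Delta+w_i(h)-w_l(g)$. Then $F$ is max-linear in its first argument and $-F$ in its second. Take any $x,x',y,y'$. Adding constants to $x'$ and $y'$ does not change the mixed difference
\[
F(x,y)-F(x',y)-F(x,y')+F(x',y'),
\]
and the two constants can be chosen so that
\[
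F(x,y)=F(x',y')=\alpha,\qquad F(x',y)=F(x,y')=\alpha'.
\]
Now expand $F(x\vee x',y\vee y')$. Expanding the first argument first gives $\min\{\alpha,\alpha'\}$, and expanding the second first gives $\max\{\alpha,\alpha'\}$. So $\alpha=\alpha'$ and the mixed difference vanishes. Thus $F$, and with it $\Delta$, is $(i,l)$-separable.

\smallskip\noindent\emph{Step 2: the common objective.}
Monderer and Shapley~\cite[Theorem~2.8]{MS} show that a game with arbitrary strategy sets has an exact potential if the deviators' gains sum to zero around every cycle of four unilateral deviations. For the payoffs $U_i$, this is Step~1. So there is a function $\Phi$ such that $\Phi-U_i$ is independent of $w_i$ for every $i$. In particular, $\Phi$ is max-linear in each $w_i$.

Let $z_o^T$ be the vector equal to $0$ at $o$ and to $-T$ elsewhere. For large $T$ we have $w_i=\bigvee_o(z_o^T+w_i(o))$, and therefore
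\[
\Phi(w)=\max_M\Big(\sum_{i\in K}w_i(M_i)+\Phi\big((z^T_{M_i})_{i\in K}\big)\Big).
\]
Max-linear functions are monotone, so the last term decreases to a limit $C_M\in\mathbb{R}\cup\{-\infty\}$ as $T\to\infty$. This gives~\eqref{eq_phi}. Finally, a function $\max_o(w_i(o)+c_o)$ of $w_i$ determines its coefficients $c_o$. Comparing those of $\Phi$ and $U_i$ gives $\Phi_{i,o}=w_i(o)+\beta_{i,o}+\Phi-U_i$, that is, $r_i(o)=\Phi-\Phi_{i,o}$.
\qed
\end{proof}

\section{Affine Maximization is Necessary under Uncertainty}
\label{sect_unc}
\noindent To see why uncertainty matters, suppose that a driver $i$ and a rider $j$ share a car whenever both gain from doing so at a posted fare. In the certain model this is truthful and has no deficit. Under uncertainty, $j$ may lose a great deal from being left at the kerb, so she accepts only if $p_i$ exceeds some level. A driver just below that level who likes the fare will overstate $p_i$. Since $j$'s value can be arbitrarily steep in $p_i$, a tiny lie can move it by any amount. The next lemma shows that, with finite subsidy, such lies can be deterred only by passing $j$'s value on to $i$ in full.

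Throughout this section, the mechanism is ex-post truthful, individually rational, and has finite subsidy.

\begin{lemma}
\label{lem_pair}
Fix $p$. A ride $h$ that is open to one of its members is open to all of them, and it stays open when their valuations change. Moreover, $r_i(h)=r_j(h)$ for all $i,j\in h$.
\end{lemma}
\begin{proof}
Let $h$ be open to $i$, and let $j$ be another member. Fix $p_j$ and all types except $\theta_i$ and $\theta_j$. When $h$ is open to $i$ against $v_j$, write $D_o(q,v_j)=b_i(o)-b_i(h)$ for $o\neq h$, evaluated at $p_i=q$. For an affine function $\ell$, let $v_j+\ell$ be the valuation obtained by adding $\ell(p_i)$ to $v_j(h,p)$. Write $v_j'\succ_q v_j$ if, at $p_i=q$, every difference $w_j(h)-w_j(o)$ with $o\in O_j\setminus\{h\}$ is strictly larger under $v_j'$ than under $v_j$.

\smallskip\noindent\emph{Step 1: monotonicity.}
Suppose that $h$ is open to $i$ against $v_j$ and that $v_j'\succ_q v_j$. We claim that $h$ is open to $i$ against $v_j'$ and that
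\begin{equation}
\label{eq_mono}
D_o(q,v_j')\le D_o(q,v_j)\quad\text{for all }o\ne h.
\end{equation}
Give $i$ the probability $q$ and any values with $w_i(h)-w_i(o)>D_o(q,v_j)$ for all $o\neq h$. Then $h$ is scheduled against $v_j$, so it is optimal in $j$'s menu. Under $v_j'$ it is her unique optimum in the same menu, so it is scheduled again. Hence $w_i(h)-w_i(o)\ge D_o(q,v_j')$, which proves the claim.

It follows that $h$ is open to $i$ against \emph{every} $v_j'$. Indeed, if $\ell(0)>0$ and $\ell(1)$ is sufficiently negative, then $v_j+\ell\succ_0v_j$ and $v_j'\succ_1v_j+\ell$.

\smallskip\noindent\emph{Step 2: for every $v_j$, $q$, $o\ne h$ and constant $t$,}
\begin{equation}
\label{eq_slope}
D_o(q,v_j+t)=D_o(q,v_j)-t.
\end{equation}
It suffices to prove ``$\ge$'', since we can then replace $(v_j,t)$ by $(v_j+t,-t)$. We may assume that $D_o(q,v_j)$ is finite and, by continuity, that $0<q<1$. Fix $\eta>0$. For small $\delta>0$, let $\ell$ satisfy $\ell(q)=-\eta$ and $\ell(q+\delta)=t+\eta$. Against $v_j+\ell$, consider the following convex functions of $p_i=z$:
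\[
f(z)=b_i(o),\qquad g(z)=b_i(h)-\ell(z).
\]

Both are bounded above, uniformly in $z$ and $\delta$. To see this, give $i$ the probability $z$, the value $-\ell(z)$ for $h$, and the value $0$ for all other options. Then $u_i\ge\max\{f(z),g(z)\}$. The term $\ell(z)$ cancels from the surplus of $h$, so all surpluses are bounded independently of $z$ and $\delta$. Finite subsidy then bounds the sum of all utilities, and individual rationality bounds $u_i$.

Both are also bounded below at $z=q$, uniformly in $\delta$. We have $v_j\succ_q v_j+\ell\succ_q v_j-2\eta$. So~\eqref{eq_mono} and $b_i(\bot)\geq0$ give, at $z=q$,
\[
b_i(h)\ge-D_\bot(q,v_j-2\eta),\qquad b_i(o)\ge b_i(h)+D_o(q,v_j).
\]

By convexity, the slope of $f$ over $[q,q+\delta]$ lies between $(f(q)-f(0))/q$ and $(f(1)-f(q))/(1-q)$, and likewise for $g$. Hence $f-g=D_o(z,v_j+\ell)+\ell(z)$ changes by $O(\delta)$ from $q$ to $q+\delta$. Since $v_j+\ell\succ_{q+\delta}v_j+t$, we obtain
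\begin{align*}
D_o(q+\delta,v_j+t)+t+\eta&\ge(f-g)(q+\delta)\\
&\ge(f-g)(q)-O(\delta)\ \ge\ D_o(q,v_j)-\eta-O(\delta).
\end{align*}
In particular $o$ is open against $v_j+t$, so the left side is continuous in $\delta$. Letting $\delta\to0$ and then $\eta\to0$ proves~\eqref{eq_slope}.

\smallskip\noindent\emph{Step 3: equal regrets.}
Define $i$'s margin for $h$ by
\[
m_i=w_i(h)+b_i(h)-\max_{o\ne h}\,(w_i(o)+b_i(o)),
\]
and define $m_j$ in the same way. Replacing $v_j$ by $v_j+t$ adds $t$ to $m_i$, by~\eqref{eq_slope}. For large $t$ the ride is therefore scheduled, so it is open to $j$ and $m_j$ is finite. The same replacement adds $t$ to $m_j$. If one of $m_i+t$ and $m_j+t$ is positive, then $h$ is scheduled and the other is nonnegative. As this holds for all $t$, we have $m_i=m_j$. Finally, $r_i(h)=\max\{0,-m_i\}=r_j(h)$.
\qed
\end{proof}

We can now call a ride \emph{open} without naming a member. At a given profile, join two commuters if they are members of a common open ride. The connected components with at least two commuters are the \textbf{pools}. Every scheduled ride lies inside a pool, and a commuter in no pool travels alone.

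\begin{theorem}
\label{thm_unc}
Consider any market and any deterministic mechanism that is ex-post truthful, individually rational, and has finite subsidy. Let $K$ be a pool at some profile, and keep $p$ and the valuations outside $K$ fixed. Then $K$ remains a pool, with the same open rides, for all valuations of its members, and the mechanism is an affine maximizer on $K$ with all weights equal to~$1$.
\end{theorem}
\begin{proof}
We prove the following by induction on $d$, for suitable constants $c_d$. Suppose that, at some profile with probabilities $p$, commuters $l$ and $i$ are linked by a chain of at most $d$ open rides. Replace $v_l$ by any $v_l'$, and let $\eta=\|w_l-w_l'\|_\infty$. Then the set of options open to $i$ does not change, and each difference $b_i(o)-b_i(o')$ between open options moves by at most $c_d\eta$.

For $d=0$ we have $i=l$, and we take $c_0=0$. For $d\ge1$, we may assume that a shortest chain has $d$ rides. Let it pass through $l,\dots,j,i$, with last ride $h\ni j,i$. Each ride of the chain has a member at distance at most $d-1$ from $i$. By induction, the chain therefore stays open when $v_i$ is changed.

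So, for \emph{every} $v_i$, the induction hypothesis applies to $l$ and $j$. Replacing $v_l$ leaves $h$ open and, by~\eqref{eq_regret}, moves $r_j(h)$ by at most $(c_{d-1}+2)\eta$. By Lemma~\ref{lem_pair}, the same is true of $r_i(h)$. In~\eqref{eq_regret}, let $w_i(o)-w_i(h)\to\infty$ for one $o\ne h$, keeping the other differences fixed. This shows that $b_i(o)-b_i(h)$ is either $-\infty$ both before and after the replacement, or moves by at most $(c_{d-1}+2)\eta$. The claim follows with $c_d=2c_{d-1}+4$.

Now change the valuations in $K$ one at a time. The members' open options never change, so $K$ remains a pool. The case $\eta=0$ gives condition~1 of Lemma~\ref{lem_glue}. Lemma~\ref{lem_pair} gives condition~2, with unit weights, for any spanning tree of the pool.
\qed
\end{proof}

Mechanisms of this form do exist. Fix a partition of the commuters, and give each part constants with $C_\emptyset=0$ whose finite values are bounded. They may depend on the reports from other parts. In each part, select a maximizer $M$ of reported welfare plus $C_M$. Pay $i$ the amount $C_M-\Phi_{i,\bot}$ plus the other members' reported values, with $p_i$ replaced by $1$ if she commits and by $0$ otherwise. By linearity, when the others are truthful, her expected utility is the true objective value of $M$ minus $\Phi_{i,\bot}$. The three properties follow. This is the commit-based-pay mechanism with constants. Theorem~\ref{thm_unc} also allows the constants to depend on the pool's own probabilities, and we do not determine which such dependences can be implemented.

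The theorem settles the deficit question for deterministic ex-post truthful mechanisms.

\begin{corollary}
\label{cor_deficit}
In any market, a deterministic, ex-post truthful and individually rational mechanism whose deficit is bounded above by a constant never schedules a ride.
\end{corollary}
\begin{proof}
Such a mechanism has finite subsidy. Suppose that it schedules a ride $h$ with $k\ge2$ members, and raise one member's value for $h$ by $t\to\infty$. In the pool containing $h$ we have $\Phi=t+O(1)$, while $\Phi_{i,\bot}$ does not change for any $i\in h$. By~\eqref{eq_groves} and Lemma~\ref{lem_menu}, each of these commuters has $u_i\ge t-O(1)$. All other utilities are nonnegative, and the welfare is at most $t+O(1)$. So the deficit is at least $(k-1)t-O(1)$, a contradiction.
\qed
\end{proof}

Finite subsidy cannot be dropped from Theorem~\ref{thm_unc}. With two commuters and one ride $h$, schedule it when $\max_{a\in\{1,2\}}(w_i(h)+a\,w_j(h))\ge0$. In that case, for the maximizing $a$, pay $i$ the multiple $a$ of $j$'s value and pay $j$ the multiple $1/a$ of $i$'s value, each evaluated at the recipient's realized commitment. This is ex-post truthful and individually rational, but it is not an affine maximizer.

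\section{Affine Maximization is Necessary with Flexible Schedules}
\label{sect_cert}
\noindent We now turn to the certain model and place no restriction on payments. Some richness is then needed: with a single possible ride $h$, scheduling it when $w_i(h)+w_j(h)^3\ge0$ is truthful. It turns out to be enough that partners have a choice, for example between two departure times.

\begin{definition}
A market is \textbf{flexible} if the graph that joins two commuters whenever they have at least two rides in common is connected. A mechanism is \textbf{decisive} if every option is always open to every commuter.
\end{definition}

Decisiveness is in the spirit of the player decisiveness of~\cite{LMN}. It holds for every mechanism that guarantees a positive fraction of the optimal welfare. Indeed, a huge value forces a ride, and very negative values force $\bot$.

We use Roberts' theorem~\cite{Roberts} for two agents and three alternatives. It states that a truthful rule defined on all pairs of valuations in $\mathbb{R}^3$, with all three alternatives in its range, always maximizes a fixed weighted sum of the values plus fixed constants. The weights are nonnegative and not both zero.

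\begin{theorem}
\label{thm_cert}
In the certain model of a flexible market, every deterministic, truthful and decisive mechanism is an affine maximizer on $N$.
\end{theorem}
\begin{proof}
Condition~1 of Lemma~\ref{lem_glue} holds for every set of commuters. Fix a spanning tree of the graph in the definition. We verify condition~2 for it.

\smallskip\noindent\emph{Step 1: each edge has a ratio of weights.}
Let $i$ and $j$ be neighbours with common rides $h$ and $h'$. Vary only their four values for $h$ and $h'$, and record whether the result is $h$, $h'$ or neither. The result maximizes $i$'s three scores
\[
w_i(h)+b_i(h),\qquad w_i(h')+b_i(h'),\qquad \max_{o\ne h,h'}(w_i(o)+b_i(o)),
\]
and likewise $j$'s. It is thus a truthful rule on three alternatives, in which the value of ``neither'' is normalized to $0$. Either commuter can force each alternative. So Roberts' theorem applies, and both weights $a_i,a_j$ are positive.

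Choose $i$'s two values so that her three scores tie. Small perturbations select each alternative, so Roberts' objective has a three-way tie there as well. Hence the differences of that objective are always $a_i$ times those of $i$'s scores, and similarly for $j$. Therefore
\[
a_ir_i(h)=a_jr_j(h),\qquad a_ir_i(h')=a_jr_j(h').
\]
Also, $a_j/a_i$ is the slope of $b_i(h)-b_i(h')$ in $w_j(h)$, so it does not depend on the coordinates of $w_i$ that we held fixed. By symmetry, it does not depend on those of $w_j$. Call it the \emph{ratio} of the edge. So far, it may depend on the other commuters' values.

\smallskip\noindent\emph{Step 2: the ratios are constant.}
We show by induction on the length of a tree path that the ratios of its edges do not depend on the values of its commuters. Step~1 covers a single edge. Take a longer path $i,m,\dots,j,l$, possibly with $m=j$, and fix the values off the path. By induction, the only dependences still possible are that of the edge $im$ on $w_l$ and that of the edge $jl$ on $w_i$. So there are weights consistent with all ratios on the path in which $\lambda_m,\dots,\lambda_j$ are constants, $\lambda_i=a(w_l)$, and $\lambda_l$ is a function of $w_i$.

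Let $h$ be either of the two rides of $im$, let $g$ be one of the two rides of $jl$, and put $\Delta=\lambda_mr_m(h)-\lambda_jr_j(g)$. For fixed $w_l$, Lemma~\ref{lem_glue} applies to the path from $i$ to $j$. It gives
\[
\Delta=\Phi_{j,g}-\Phi_{i,h}=a(w_l)\Big(\max_o\,(w_i(o)+c_o)-w_i(h)\Big)+c',
\]
where $c_o\in\mathbb{R}\cup\{-\infty\}$ and $c'\in\mathbb{R}$ do not depend on $w_i$. The $c_o$ come from $\Phi_{j,g}$, so they are not all $-\infty$ and do not depend on the choice of $h$. In particular, $\Delta$ is convex in $w_i$. The same argument on the path from $m$ to $l$ shows that $\Delta$ is concave in $w_l$.

Set $w_i(h)=-T$ and $i$'s other values to $0$. As $T\to\infty$, $\Delta/T$ tends to $a(w_l)$ if some $c_o$ with $o\ne h$ is finite, and to $0$ otherwise. This limit is a nonnegative concave function of $w_l$ on a whole Euclidean space, so it is constant. At any one $w_l$, at least one of the two choices of $h$ makes the limit positive. For that choice it is positive everywhere, and hence equals $a(w_l)$ everywhere. So $a$ is constant. By symmetry, $\lambda_l$ is constant too, which completes the induction.

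Any edge and any commuter lie on a common tree path, so all ratios are constant. They define weights on $N$ that satisfy condition~2 of Lemma~\ref{lem_glue}.
\qed
\end{proof}

\section{Polynomial-Time Mechanisms}
\label{sect_hard}
\noindent The \emph{three-seat market} of size $n$ has a set $A$ of drivers and two sets $Y,Z$ of riders, each of size $n$. Its rides are the $n^3$ triples in $A\times Y\times Z$. Greedily choosing disjoint rides in decreasing order of positive surplus obtains a third of the optimal welfare, because each chosen ride blocks at most three rides of an optimal allocation. Deterministic truthful mechanisms cannot come close. As usual, a polynomial-time mechanism is defined on all real values and computes its allocation in polynomial time on rational ones.

\begin{theorem}
\label{thm_hard}
There is a constant $\varepsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic ex-post truthful polynomial-time mechanism guarantees a fraction $n^{-\varepsilon}$ of the optimal welfare, at every profile, in all sufficiently large three-seat markets. This holds already in the certain model, with no restriction on payments.
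\end{theorem}

As in~\cite{PSS}, we use the characterization to show that the mechanism optimizes exactly over a large range, and then embed a hard problem in that range. Here the objective is linear, so the hardness has to come from conflicts between rides, and the embedding must preserve them. We first find a dense set of rides from which members of the range can be built almost freely. The proof conditions on a prefix to remove correlations, a device also used in~\cite{RT}. An allocation is \emph{perfect} if it has $n$ rides.

\begin{lemma}
\label{lem_range}
Let $0<\varepsilon\le1/10$, and let $n$ be large in terms of $\varepsilon$. Let $\mathcal R$ be a family of allocations, closed under taking subsets, such that every perfect allocation contains a member of $\mathcal R$ with at least $n^{1-\varepsilon}$ rides. Then there are a set $G$ of at least $2n^{3-13\varepsilon}$ rides and a deterministic rule that reads any sequence of at most $n^{1/8}$ rides from $G$, accepting or rejecting each in turn, such that:
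\begin{enumerate}
\item the accepted rides are distinct and form a member of $\mathcal R$;
\item after any history, at most $n^{3-1/8}$ rides of $G$ would be rejected next.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a sequence of rides \emph{good} if it lists a member of $\mathcal R$ without repetition. Put $m=\lceil n^{1-\varepsilon}\rceil$, $T=\lfloor n^{1/3}\rfloor$ and $D=4+\varepsilon\ln n$.

A uniform $m$-subset of a uniform perfect allocation is a uniform allocation with $m$ rides. So $\mathcal R$ contains a fraction at least $1/\binom nm\ge(\mathrm{e}n^\varepsilon)^{-m}$ of these allocations. The number of ordered allocations with $m$ rides is $(n!/(n-m)!)^3\ge(n/\mathrm{e})^{3m}$. Hence a uniformly random good sequence $X_1,\dots,X_m$ has entropy at least $m(3\ln n-D)$.

Let $d_s=3\ln n-H(X_{s+1}\mid X_1,\dots,X_s)$. These numbers are nonnegative and sum to at most $mD$. They are nondecreasing, because the sequence is exchangeable. So $d_s\le2D$ for $s\le m/2$, and some $s$ with $s+T\le m/2$ has $d_{s+T}-d_s=O(TD/m)$.

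Given $X_1,\dots,X_s$, let $\mu$ be the law of the next $T$ rides, and let $\nu$ be their common marginal. With $\mathrm{KL}$ denoting relative entropy,
\[
\mathbb E\,\mathrm{KL}(\mu\,\|\,\nu^{\otimes T})=\sum_{k=0}^{T-1}(d_{s+k}-d_s)=O(T^2D/m)=o(1),
\]
and $\mathbb E\,\mathrm{KL}(\nu\,\|\,\mathrm{uniform})=d_s\le2D$. By Markov's inequality, we can fix $X_1,\dots,X_s$ so that the first relative entropy is $o(1)$ and the second is at most $6D$. Since $\mu$ is supported on good sequences, $T$ independent draws from $\nu$ are good with probability at least $\exp(-\mathrm{KL}(\mu\,\|\,\nu^{\otimes T}))\ge1/2$.

Let $G=\{e:\nu(e)\ge n^{-3}/2\}$, so that $\nu(G)\ge1/2$. The data processing inequality gives $\frac12\ln(n^3/|G|)-\ln2\le6D$. Hence $|G|\ge2n^{3-13\varepsilon}$ for large $n$.

For a sequence $F$, define
\[
L(F)=\sum_{k=0}^{T}\Pr[\,F\text{ followed by }k\text{ independent draws from }\nu\text{ is good}\,].
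\]
Then $L(\emptyset)\ge T/2$. Since $\mathcal R$ is closed under subsets, $L(F)>0$ implies that $F$ is good, and $L(F)-L(F,e)\ge0$ for every ride $e$. For $e$ drawn from $\nu$, the expectation of this difference telescopes to at most $1$.

The rule is as follows. If $F$ has been accepted so far, reject $e$ when $L(F)-L(F,e)>2n^{1/8}$. The rejected rides have $\nu$-measure at most $n^{-1/8}/2$, so at most $n^{3-1/8}$ of them lie in $G$. After at most $n^{1/8}$ acceptances, we still have $L\ge T/2-2n^{1/4}>0$.
\qed
\end{proof}

We reduce from three-dimensional matching with each element in at most three triples. There is a constant $\delta\in(0,1)$ for which it is NP-hard to find a matching with at least $1-\delta$ times the maximum number of triples~\cite{Kann,ALMSS}. The embedding in Step~2 below is a form of dependent random choice~\cite{FS}.

\begin{proof}[of Theorem~\ref{thm_hard}]
Let $\varepsilon=\delta/20000$, suppose that such a mechanism exists, and restrict it to the certain model.

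\smallskip\noindent\emph{Step 1: the range.}
The market is flexible for $n\geq2$, and the mechanism is decisive. By Theorem~\ref{thm_cert}, it is an affine maximizer.

When all surpluses are negative, the guarantee forces the empty allocation. These profiles form an open set, in which those with a unique maximizer are dense. So we can normalize $C_\emptyset=0$, and then $\sum_i\lambda_iw_i(M_i)+C_M\le0$ on this whole set, for every $M$. Letting $w\to0$ gives $C_M\le0$. Every ride belongs to some $M$ with $C_M>-\infty$, and moving any amount of value between two of its members keeps the profile in the set. Their weights must therefore be equal. So we may take all weights to be~$1$.

Let $\mathcal R$ consist of all subsets of allocations $M$ with $C_M\ge-n$. For a perfect allocation $P$, give surplus $1$ to its rides and $0$ to all others. Approach this profile through profiles with a unique maximizer, passing to a subsequence on which the maximizer $M$ is constant. In the limit, $|M\cap P|\ge n^{1-\varepsilon}$ and $|M\cap P|+C_M\ge0$. Hence $M\cap P\in\mathcal R$, and Lemma~\ref{lem_range} applies. Its set $G$ depends only on $n$, and we supply it as $n^3$ bits of advice.

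\smallskip\noindent\emph{Step 2: a random embedding.}
Let $\mathcal H$ be a matching instance, and choose a large $n\ge|\mathcal H|^8$, polynomial in $|\mathcal H|$. Put $\sigma=n^{-13\varepsilon}$. As $G$ has density at least $2\sigma$, at least a fraction $\sigma$ of the pairs in $Y\times Z$ extend to at least $\sigma n$ rides of $G$. Choose such a pair $(y_0,z_0)$ uniformly. Define a partial map $\phi$ from the three classes of elements of $\mathcal H$ to $A$, $Y$ and $Z$, using fresh randomness for each element.
\begin{enumerate}
\item Map each first-class element uniformly into $\{a:(a,y_0,z_0)\in G\}$.
\item The \emph{candidates} for a second-class element $\beta$ are those $y$ with $(\phi(\alpha),y,z_0)\in G$ for every triple $(\alpha,\beta,\gamma)$ containing it. Choose $\phi(\beta)$ uniformly among them if there are at least $\sigma^5n$. Otherwise leave it undefined.
\item For a third-class element $\gamma$, suppose that $\phi$ is defined on the other elements of all its triples. Its candidates are those $z$ with $(\phi(\alpha),\phi(\beta),z)\in G$ for every triple $(\alpha,\beta,\gamma)$ containing it. Choose $\phi(\gamma)$ uniformly among them if there are at least $\sigma^{20}n$. In all other cases leave it undefined.
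\end{enumerate}
Let $\phi(\mathcal H)\subseteq G$ be the set of images of triples on which $\phi$ is defined. Each image is drawn from at least $\sigma^{20}n$ possibilities. So any $k$ distinct elements take prescribed images with probability at most $(\sigma^{20}n)^{-k}$.

Few triples are lost. The candidate set of $\beta$ contains $y_0$, and it is determined by $z_0$ and at most three first-class images. The joint law of $y_0$, $z_0$ and these images is at most $\sigma^{-4}$ times the uniform law. Under the uniform law, the probability that the set has fewer than $\sigma^5n$ elements and contains $y_0$ is at most $\sigma^5$. So $\phi(\beta)$ is undefined with probability at most $\sigma$.

Similarly, the candidate set of $\gamma$ contains $z_0$, and it is determined by at most three images from each of the first two classes. On the event that these are defined, their joint law with $z_0$ is at most $\sigma^{-1-3-15}$ times the uniform law. So the probability that they are defined and the set is too small is at most $\sigma$. In total, each triple is undefined with probability at most $4\sigma$.

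\smallskip\noindent\emph{Step 3: most of an optimal matching lands in the range.}
Let $W$ be a maximum matching of $\mathcal H$, with $k\ge1$ triples. For the analysis only, feed the images of its defined triples, in a fixed order, to the rule of Lemma~\ref{lem_range}. Let $I\subseteq W$ be the defined triples and $J\subseteq I$ the rejected ones.

There are $3^k$ possible pairs $(I,J)$. For each pair, at most $n^{3|I|-|J|/8}$ assignments of images to $I$ lead to the rejection of exactly $J$. Each assignment has probability at most $(\sigma^{20}n)^{-3|I|}$. Therefore
\[
\Pr[\,|J|\ge\delta k/2\,]\le\big(3\sigma^{-60}n^{-\delta/16}\big)^k=\big(3n^{780\varepsilon-\delta/16}\big)^k=o(1).
\]
By Markov's inequality, $\Pr[\,|W\setminus I|\ge\delta k/2\,]\le8\sigma/\delta=o(1)$. So, with probability $1-o(1)$, the set $\phi(\mathcal H)$ contains some $F\in\mathcal R$ with $|F|\ge(1-\delta)k$.

\smallskip\noindent\emph{Step 4: running the mechanism.}
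Through the drivers' values, give surplus $n+2$ to the rides in $\phi(\mathcal H)$ and $0$ to the others. Add to each surplus an independent uniform element of $\{1,\dots,n^4\}/n^5$. Given the other perturbations, at most one value of a ride's perturbation makes the best allocation with that ride tie with the best one without it. As in the isolation lemma~\cite{MVV}, the maximizer $M$ is thus unique with probability at least $1-1/n$, and then the mechanism returns it.

The perturbations add at most $1$ to any allocation. Compare $M$ with an allocation that contains $F$ and has constant at least $-n$. Since $C_M\le0$,
\[
(n+2)\,|M\cap\phi(\mathcal H)|+1\ \ge\ (n+2)\,|F|-n,
\]
and hence $|M\cap\phi(\mathcal H)|\ge|F|$. Choose one preimage for each ride of $M\cap\phi(\mathcal H)$. Triples with disjoint images are disjoint, so we obtain a matching of $\mathcal H$ with at least $(1-\delta)k$ triples.

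This is a randomized polynomial-time algorithm with polynomial advice for an NP-hard problem. Amplifying its success probability and fixing its random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\qed
\end{proof}

Determinism is essential in Theorem~\ref{thm_hard}. In the certain model, the rounding method of Lavi and Swamy~\cite{LS}, applied with the greedy algorithm, gives a randomized polynomial-time mechanism that is truthful in expectation and obtains a third of the optimal welfare in expectation.

\section{Conclusions}
\label{sect_con}
We have asked whether the deficit and the computational cost of the commit-based-pay mechanism can be avoided by another deterministic mechanism, when values are unrestricted in sign and size. Under uncertainty, ex-post truthfulness, individual rationality and finite subsidy force affine maximization in every pool, and then no ride can be scheduled with a bounded deficit. In flexible markets, decisive truthful mechanisms are affine maximizers even without uncertainty. For three-seat cars, this rules out every constant welfare guarantee in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

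Several questions remain. Our proofs do not cover bounded or nonnegative valuations. In the certain model, they also leave open the markets with cycles in which each pair has only one possible ride, such as the assignment game. The exponent in Theorem~\ref{thm_hard} is small, and we do not know its best value. Finally, Corollary~\ref{cor_deficit} suggests that a self-financing platform should look to weaker incentives. Bayesian mechanisms obtain half of the optimal gains from trade in multidimensional two-sided markets~\cite{Half}, and their counterparts for ridesharing with uncertain trips deserve study.

\end{document}
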